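# Joint Thresholding of Noisy Singular Vectors: Gaussian Data with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint thresholding selects variables using the row norms of $k$ dominant singular vectors. For $n$ centered Gaussian samples of $p$ variables with arbitrary covariance $\Sigma$, we prove that the squared row norms approximate the diagonal of $\varphi(\Sigma)$, where $\varphi$ is a nondecreasing function that can be computed from the data. When $\log(ep)\le k\le\min\{n,\operatorname{rank}\Sigma\}$, the expected relative $\ell_1$ error is $O(k^{-1/2}\log(ep))$. No spectral gap is needed, and the rate is optimal up to the logarithm. For a spiked model with $n\asymp p$, polynomially many equal spikes and equal row norms on the support, we also find the sharp threshold for exact support recovery in the regime where every computed singular vector is asymptotically orthogonal to the signal.

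## 1 Noise in joint thresholding

Let $X$ be an $n\times p$ data matrix, with one row per sample and one column per variable. Sparse principal component analysis (PCA) with a common support asks for $k$ orthonormal factors that together use at most $s$ variables:

$$\max\|XW\|_{\mathrm F}\quad\text{subject to}\quad W^*W=I_k\quad\text{and}\quad W\text{ has at most }s\text{ nonzero rows}.\tag{1.1}$$

Probel and Tropp [1] proposed a method for (1.1) called *joint thresholding*. It computes the $p\times k$ matrix $V$ of dominant right singular vectors, keeps the $s$ variables with the largest row norms $r_i=\|V^*e_i\|$, and runs PCA on those variables. The numbers $r_i^2$ are also called leverage scores. They sum to $k$.

The method performed well in their experiments, and this is puzzling. A main reason to impose sparsity is that sample singular vectors are unreliable in high dimensions [2]. They can be asymptotically orthogonal to the population factors [3, 4]. Yet joint thresholding takes all of its information about the support from these same vectors. The analysis in [1] treats $V$ as given, so it does not say what the row norms measure in the population. Probel and Tropp also suspected that the spiked covariance model was a poor description of their data, so a satisfactory answer should not rely on that model.

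This paper answers the question for Gaussian data with any covariance.

**Remarks.** For a matrix $Y$, we write $\Pi(Y)$ for the orthogonal projector onto its $k$ dominant right singular vectors. Thus $r_i^2=\Pi(X)_{ii}$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\varphi(\Sigma)$ is obtained by applying $\varphi$ to the eigenvalues of $\Sigma$.

### 1.1 Results

Suppose that the rows of $X$ are independent $N(0,\Sigma)$ vectors, and put $m=\min\{n,\operatorname{rank}\Sigma\}$. Append to $X$ one *decoy* variable, consisting of independent noise with variance $t$. Let $\varphi(t)$ be the leverage score of the decoy. Theorem 2.4 states that, for $\log(em)\le k\le m$,

$$\mathbb E\sum_{i=1}^p\bigl|r_i^2-\varphi(\Sigma)_{ii}\bigr|\le C\sqrt{k\log(em)\log(ep)},\tag{1.2}$$

where $C$ is an absolute constant. There is no condition on eigenvalue gaps, conditioning, effective rank or the ratio $p/n$. Once $k\gg\log^2p$, the error is negligible compared with the total leverage $k$, and three conclusions follow.

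1. Sampling noise only blurs the rank. The sample scores are close to a mixture of *population* leverage scores of various ranks.
2. Joint thresholding nearly maximizes $\sum_{i\in S}\varphi(\Sigma)_{ii}$, whether or not PCA is consistent.
3. Joint decay of the singular vectors is not an artifact of noise. If the sample scores concentrate on a set of variables, so does a population principal subspace of dimension at least $k/2$.

Section 3 computes the effect exactly in a spiked model below the spectral transition, with $n\asymp p$ and $p^\delta\le k\le p^{1-\delta}$. There are $k$ equal spikes whose row norms are equal on a support of size $s$, where $k\ll s\ll p$. Joint thresholding recovers the support exactly when $k$ passes an explicit threshold of order $s^{2/3}(\log p)^{1/3}$, and it fails below that threshold.

## 2 Row norms for arbitrary covariance

Figure 1 defines the function $\varphi$, which we call the *filter*. Throughout this section $1\le k\le m$, and all implicit constants are absolute.

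> **Input.** An $n\times p$ matrix $X$; number $k$ of factors.
> **Output.** A function $\varphi:[0,\infty)\to[0,1]$.
>
> 1. Draw one vector $g\sim N(0,I_n)$, independent of $X$.
> 2. For $t>0$, let $\varphi(t)$ be the last diagonal entry of $\Pi([X,\sqrt t\,g])$.
> 3. Set $\varphi(0)=0$.

Figure 1: THE DECOY FILTER

### 2.1 Computing the filter

Each value of $\varphi$ costs one truncated singular value decomposition and requires no knowledge of $\Sigma$. Almost surely, the nonzero eigenvalues of $XX^*$ are simple and $g$ is not orthogonal to any of their eigenvectors. By strict interlacing, the nonzero eigenvalues $\lambda_j(t)$ of $XX^*+tgg^*$ are then simple for every $t>0$. Hence $\varphi$ is well defined.

**Lemma 2.1** *The quotient $\varphi(t)/[t(1-\varphi(t))]$ is nondecreasing on $(0,\infty)$. In particular, $\varphi$ is nondecreasing.*

*Proof.* Let $u_j(t)$ be the unit eigenvector for $\lambda_j(t)$, and set

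$$h(t)=\prod_{j\le k}\lambda_j(t)=\max_{U^*U=I_k}\det\bigl(U^*(XX^*+tgg^*)U\bigr).$$

Each determinant is affine in $t$, so $h$ is convex. Since $\lambda_j'=\langle g,u_j\rangle^2$,

$$\varphi(t)=\sum_{j\le k}\frac{t\langle g,u_j\rangle^2}{\lambda_j}=\frac{th'(t)}{h(t)}.$$

The quotient therefore equals $h'/(h-th')$. Its numerator and denominator are nonnegative. By convexity, the numerator is nondecreasing and the denominator is nonincreasing. □

For the ridge filter $t/(t+c)$, the quotient is constant. In this sense $\varphi$ always favors large eigenvalues at least as strongly as a ridge filter does.

### 2.2 Analysis of the row norms

The proof rests on a deterministic inequality about adding one column to a matrix. Ordinary perturbation bounds involve distances between eigenvalues. This one uses only their order.

Fix an $n\times d$ matrix $Y$ of rank $m\ge k$, with squared singular values $\mu_1>\dots>\mu_m>0$. Write $u_l$ and $w_l$ for its left and right singular vectors. Append a column $y$, and assume that every $\gamma_l=\langle u_l,y\rangle$ is nonzero. Regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$, and let $e$ be the new coordinate vector. Put $\Pi=\Pi(Y)$ and $\Pi^+=\Pi([Y,y])$.

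**Lemma 2.2** *Let $I_l$ be the set of integers between $l$ and $k$, inclusive, and put $\theta_l=\gamma_l^2/\sum_{l'\in I_l}\gamma_{l'}^2$. For $1\le l\le m$,*

$$\|(\Pi^+-\Pi)w_l\|^2\le\theta_l\qquad\text{and}\qquad\langle w_l,\Pi^+e\rangle^2\le\theta_l\,\langle e,\Pi^+e\rangle.$$

*Proof.* The Gram matrix of $[Y,y]$ vanishes on the orthogonal complement of $w_1,\dots,w_m,e$. In the basis formed by these vectors, it has diagonal $(\mu_1,\dots,\mu_m,\|y\|^2)$. Its only other nonzero entries are the numbers $\gamma_l\sqrt{\mu_l}$ in the last row and column. Its eigenvalues on this subspace interlace strictly:

$$\lambda_1>\mu_1>\lambda_2>\dots>\mu_m>\lambda_{m+1}\ge0.$$

Its unit eigenvectors $v_j$ can be signed so that $x_j=\langle v_j,e\rangle>0$. The eigenvalue equation gives

$$\langle v_j,w_l\rangle=x_j\gamma_l\,\frac{\sqrt{\mu_l}}{\lambda_j-\mu_l}.\tag{2.1}$$

Fix $l$. Let $J=\{1,\dots,k\}$ if $l>k$, and let $J=\{k+1,\dots,m+1\}$ if $l\le k$. In both cases,

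$$\|(\Pi^+-\Pi)w_l\|^2=\sum_{j\in J}\langle v_j,w_l\rangle^2.$$

The differences $\lambda_j-\mu_{l'}$ with $j\in J$ and $l'\in I_l$ all have the same sign. Moreover, $\mu_{l'}$ lies between $\mu_l$ and $\lambda_j$. For $\lambda\ge0$, the function $\sqrt\mu/|\lambda-\mu|$ increases as $\mu$ approaches $\lambda$ from either side.

Introduce the test vector $\zeta=\sum_{l'\in I_l}\gamma_{l'}w_{l'}$. By (2.1) and these observations, the numbers $\langle v_j,\zeta\rangle$ for $j\in J$ share one sign, and

$$|\langle v_j,\zeta\rangle|\ge\frac{\|\zeta\|^2}{|\gamma_l|}\,|\langle v_j,w_l\rangle|\qquad(j\in J).\tag{2.2}$$

Square (2.2) and sum over $J$. The left side is at most $\|\zeta\|^2$, which proves the first bound.

Every $\xi\perp e$ satisfies $|\langle\xi,\Pi^+e\rangle|=|\sum_{j\in J}x_j\langle v_j,\xi\rangle|$. Multiply (2.2) by $x_j$, sum over $J$, and use the common sign to obtain

$$\frac{\|\zeta\|^2}{|\gamma_l|}\,|\langle w_l,\Pi^+e\rangle|\le|\langle\zeta,\Pi^+e\rangle|\le\|\zeta\|\,\|\Pi^+e\|.$$

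This is the second bound. □

When the new column is Gaussian, both effects are controlled by one matrix of small trace:

$$Q(Y)=\sum_{l=1}^m\frac{w_lw_l^*}{|l-k|+1},\qquad L:=\operatorname{tr}Q(Y)\le2\log(em).$$

It is essential that $Q(Y)$ does not depend on the variance of the new column.

**Corollary 2.3** *Let $y\sim N(0,tI_n)$ with $t>0$. For every fixed $x\in\mathbb R^d$,*

$$\mathbb E\|(\Pi^+-\Pi)x\|^2\le x^*Q(Y)x\qquad\text{and}\qquad\mathbb E\,\frac{\langle x,\Pi^+e\rangle^2}{\langle e,\Pi^+e\rangle}\le x^*Q(Y)x.$$

*Proof.* Both projectors annihilate the component of $x$ in $\ker Y$. Expand the rest of $x$ in the vectors $w_l$. Changing the sign of one $\gamma_l$ preserves the law of $y$ and conjugates $\Pi^+$ by the reflection $w_l\mapsto-w_l$. This reflection fixes $e$ and commutes with $\Pi$. Hence the cross terms in both expectations vanish. The $\gamma_l$ are independent and identically distributed, so $\mathbb E\theta_l=1/(|l-k|+1)$. Apply Lemma 2.2. □

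We now prove the main result. The idea is to give each population principal component a *twin*, namely a decoy with the same variance. The pair is rotation invariant, and Corollary 2.3 shows that the twin barely disturbs the projector.

**Theorem 2.4 (Row norms)** *Let $X$ have $n$ independent $N(0,\Sigma)$ rows, where $\Sigma$ is any $p\times p$ positive-semidefinite matrix. Put $m=\min\{n,\operatorname{rank}\Sigma\}$, and assume that $\log(em)\le k\le m$. Let $\varphi$ be the filter of Figure 1, and define*

$$\mathcal E=\sum_{i=1}^p\bigl|r_i^2-\varphi(\Sigma)_{ii}\bigr|.$$

*Then $\mathbb E\,\mathcal E\le C\sqrt{k\log(em)\log(ep)}$ for an absolute constant $C$.*

*Proof.* Write $\Sigma=O\operatorname{diag}(\sigma_1,\dots,\sigma_d)O^*$, where $\sigma_1\ge\dots\ge\sigma_d>0$ and $O^*O=I_d$. The matrix $Y=XO$ has independent columns with laws $N(0,\sigma_aI_n)$. Almost surely it has $m$ distinct nonzero singular values.

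Put $\Pi=\Pi(Y)$, $\pi_a=\Pi_{aa}$ and $\varphi_a=\varphi(\sigma_a)$. Since $\Pi(X)=O\Pi O^*$ and $\sum_iO_{ia}^2=1$,

$$\mathcal E\le\sum_a|\pi_a-\varphi_a|+\sum_i\Bigl|\sum_{a\ne b}O_{ia}O_{ib}\Pi_{ab}\Bigr|.\tag{2.3}$$

Set $q_a=\mathbb E\,Q(Y)_{aa}$. Then $\sum_aq_a=L\le2k$.

*Step 1: Diagonal entries.* For each $a$, define

$$\Pi^a=\Pi([Y,\sqrt{\sigma_a}\,g]),\qquad\Delta^a=\Pi^a-\Pi,\qquad\alpha_a=\Pi^a_{aa},\qquad d_a=\|\Delta^ae_a\|^2.$$

Because $YY^*=XX^*$, we have $\langle e,\Pi^ae\rangle=\varphi_a$. Corollary 2.3, applied conditionally on $Y$, gives $\mathbb Ed_a\le q_a$. Also $|\sqrt{\alpha_a}-\sqrt{\pi_a}|\le\sqrt{d_a}$. Since $\sum_a\pi_a=k$, the Cauchy–Schwarz inequality yields

$$\mathbb E\sum_a|\alpha_a-\pi_a|\le2\sqrt{kL}+L=O(\sqrt{kL}).\tag{2.4}$$

Column $a$ and its twin are independent Gaussian vectors with the same covariance. Exchanging them shows that $\mathbb E\varphi_a=\mathbb E\alpha_a$. Therefore

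$$\mathbb E\sum_a\varphi_a=O(k).\tag{2.5}$$

Rotating the pair through $45^\circ$ shows that $|\alpha_a-\varphi_a|$ has the same law as $2|\langle e_a,\Pi^ae\rangle|$. By Cauchy–Schwarz and Corollary 2.3, its mean is at most $2\sqrt{q_a\,\mathbb E\varphi_a}$. Consequently,

$$\mathbb E\sum_a|\alpha_a-\varphi_a|=O(\sqrt{kL}).\tag{2.6}$$

The bounds (2.4) and (2.6) control the first sum in (2.3).

*Step 2: Off-diagonal entries.* Fix $a\ne b$. The identity $\Delta^a=\Pi^a\Delta^a+\Delta^a\Pi$ gives

$$|\Delta^a_{ab}|\le\sqrt{\alpha_a}\,\|\Delta^ae_b\|+\sqrt{d_a\pi_b}.$$

It follows that

$$\Pi_{ab}^2\le2\alpha_aH_{ab}+2d_a\pi_b,\qquad\text{where}\quad H_{ab}=\Bigl(\frac{|\Pi^a_{ab}|}{\sqrt{\alpha_a}}+\|\Delta^ae_b\|\Bigr)^2.\tag{2.7}$$

Exchanging the twins shows that $(\Pi^a_{ab})^2/\alpha_a$ has the same law as $\langle e_b,\Pi^ae\rangle^2/\varphi_a$. The two bounds of Corollary 2.3 now give $\mathbb EH_{ab}\le4q_b$.

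*Step 3: Summation.* Put $c_{ia}=O_{ia}^2$. Multiplying the columns of $Y$ by independent random signs preserves its law, and it multiplies $\Pi_{ab}$ by the product of signs $a$ and $b$. Averaging first over the signs gives

$$\mathbb E\Bigl|\sum_{a\ne b}O_{ia}O_{ib}\Pi_{ab}\Bigr|\le\sqrt2\,\mathbb EB_i,\qquad\text{where}\quad B_i^2=\sum_{a\ne b}c_{ia}c_{ib}\Pi_{ab}^2.$$

Call $a$ *bad* if $\alpha_a>2\varphi_a$. When both indices of a pair are bad, use $\Pi_{ab}^2\le\pi_a\pi_b$. Otherwise, use (2.7) with an index that is not bad in the role of $a$. With $W_{ia}=\sum_{b\ne a}c_{ib}H_{ab}$, we obtain

$$B_i\le\sum_{a\text{ bad}}c_{ia}\pi_a+2\Bigl[\sum_ac_{ia}d_a\Bigr]^{1/2}\Bigl[\sum_bc_{ib}\pi_b\Bigr]^{1/2}+\Bigl[8\sum_ac_{ia}\varphi_aW_{ia}\Bigr]^{1/2}.\tag{2.8}$$

We sum each term over $i$ and take expectations. A bad index satisfies $\pi_a\le|\pi_a-\alpha_a|+2|\alpha_a-\varphi_a|$, so the first term contributes $O(\sqrt{kL})$. By Cauchy–Schwarz, the second contributes at most $2\sqrt{kL}$.

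In the third term, $\varphi_a$ and $W_{ia}$ are dependent. We separate them using the monotonicity of the filter. Define

$$\tilde c_{ia}=c_{ia}+\frac1p,\qquad C_{ia}=\sum_{b\le a}\tilde c_{ib},\qquad\Phi_i=\sum_b\tilde c_{ib}\varphi_b.$$

Lemma 2.1 gives $\varphi_1\ge\dots\ge\varphi_d$, so $\varphi_aC_{ia}\le\Phi_i$. Thus

$$\sum_ac_{ia}\varphi_aW_{ia}\le\Phi_iM_i,\qquad\text{where}\quad M_i=\sum_a\frac{\tilde c_{ia}}{C_{ia}}W_{ia}.$$

The partial sums $C_{ia}$ are deterministic and lie in $[1/p,2]$. Hence $\sum_a\tilde c_{ia}/C_{ia}\le1+\log(2p)$. Since $\mathbb EW_{ia}\le4\sum_bc_{ib}q_b$, we find that

$$\mathbb E\sum_iM_i\le4L\,(1+\log(2p)).$$

By (2.5), $\mathbb E\sum_i\Phi_i=2\,\mathbb E\sum_a\varphi_a=O(k)$. A last application of Cauchy–Schwarz bounds the contribution of the third term in (2.8) by $O(\sqrt{kL\log(ep)})$. □

To interpret the theorem, let $P_j$ be the projector onto the first $j$ eigenvectors of $\Sigma$. With the convention $\sigma_{d+1}=0$,

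$$\varphi(\Sigma)=\sum_{j=1}^d\nu_jP_j,\qquad\nu_j=\varphi(\sigma_j)-\varphi(\sigma_{j+1})\ge0.\tag{2.9}$$

The weights satisfy $\sum_j\nu_j\le1$ and $|\sum_jj\nu_j-k|\le\mathcal E$. A weight vanishes whenever $\sigma_j=\sigma_{j+1}$, so no ambiguous projector appears. The diagonal of $P_j$ lists the population leverage scores of rank $j$.

**Corollary 2.5** *In the setting of Theorem 2.4, let $S$ index the $s$ largest row norms. Then*

$$\sum_{i\in S}\varphi(\Sigma)_{ii}\ge\max_{|I|\le s}\sum_{i\in I}\varphi(\Sigma)_{ii}-\mathcal E.$$

*Suppose also that $\sum_{i\notin S}r_i^2\le\varepsilon k$ and $\mathcal E\le\varepsilon k$, where $\varepsilon\le1/4$. Then $\sum_{i\notin S}(P_j)_{ii}\le8\varepsilon j$ for some $j\ge k/2$.*

*Proof.* For $|I|\le s$, we have $\sum_{S\setminus I}r_i^2\ge\sum_{I\setminus S}r_i^2$. Replacing $r_i^2$ by $\varphi(\Sigma)_{ii}$ on these disjoint sets costs at most $\mathcal E$. For the second claim, (2.9) gives

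$$\sum_{j\ge k/2}j\nu_j\ge k-\mathcal E-\frac k2\ge\frac k4\qquad\text{and}\qquad\sum_j\nu_j\sum_{i\notin S}(P_j)_{ii}\le2\varepsilon k.$$

Compare the two sums. □

Three features of Theorem 2.4 deserve comment.

**1) The rate.** The order $\sqrt k$ cannot be improved. Take $\Sigma=I$ and $k\le\min\{n,p/2\}$. Then $r_i^2$ has the $\mathrm{Beta}(k/2,(p-k)/2)$ law, so $\mathbb E\sum_i|r_i^2-k/p|\asymp\sqrt k$. Any function of $\Sigma$, even one chosen from the data, has a constant diagonal $c$. Because the scores sum to $k$, we have $\sum_i|r_i^2-k/p|\le2\sum_i|r_i^2-c|$.

**2) The distribution.** Some assumption beyond the covariance is necessary. Suppose that each row is a standard normal multiple of $\sqrt p\,e_J$, with $J$ uniform and $p\gg n^2$. Then $\Sigma=I$, but the scores are supported on at most $n$ variables. Their $\ell_1$ distance from every constant vector is at least $k$.

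**3) Sketching.** The theorem also applies without a statistical model. Let $D$ be any fixed data matrix, and let $G$ be a standard Gaussian matrix with $n$ rows. The sketch $X=GD$ has independent $N(0,D^*D)$ rows. Thus (1.2) describes the row norms computed from a Gaussian sketch, even with no oversampling.

## 3 When singular vectors miss the signal

We now study a model where the bias of the row norms toward the signal can be computed exactly. Let $\Sigma=I+\beta P$, where $P$ is an orthogonal projector of rank $k$. Fix $\gamma,\delta,\beta>0$, and assume that, as $p\to\infty$,

$$p/n\to\gamma,\qquad\beta<\sqrt\gamma,\qquad p^\delta\le k\le p^{1-\delta}.\tag{3.1}$$

The middle condition places the spikes below the Baik–Ben Arous–Péché transition [3, 4]. Define the *gain*

$$F=\frac{1+\beta}{(1-\beta/\sqrt\gamma)^2}>1.$$

Estimates in this section hold with probability tending to one. Constants may depend on $\beta$, $\gamma$ and $\delta$.

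### 3.1 The overlap

We use the rigidity theorem for white Wishart matrices [5, Thm. 2.10]. Let $X_0$ be an $n\times p'$ standard Gaussian matrix with $p'/n\to\gamma$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $T_0=X_0X_0^*/n$. For each fixed $\varepsilon>0$, with probability tending to one, every $\mu_l$ with $l\le\min\{n,p'\}/2$ lies within $n^{\varepsilon-2/3}l^{-1/3}$ of the corresponding quantile of the Marchenko–Pastur law with ratio $p'/n$.

The limiting density vanishes like a square root at its upper edge $\tau=(1+\sqrt\gamma)^2$. Put $\eta=(k/n)^{1/3}$. Since $k\ge p^\delta$, rigidity implies that, for each fixed $\varepsilon>0$,

$$\mu_1\to\tau,\qquad\mu_1-\mu_k=O(\eta^2),\qquad|\mu_l-\mu_k|\ge c_\varepsilon\Bigl(\frac{\max\{k,l\}}n\Bigr)^{2/3}\ \text{ if }|l-k|\ge\varepsilon k.\tag{3.2}$$

The last bound supplies uniform integrability, so the Marchenko–Pastur theorem gives

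$$\kappa:=\frac1n\sum_{l>2k}\frac1{\mu_k-\mu_l}\longrightarrow\frac1{1+\sqrt\gamma}.\tag{3.3}$$

**Lemma 3.1** *Under (3.1), the columns $v_j$ of $V$ satisfy $\max_j\|Pv_j\|^2=O(k/p)$. Furthermore,*

$$\|PV\|_{\mathrm F}^2=(F+o(1))\,k^2/p\qquad\text{and}\qquad\|PV\|^2\le p^{-\delta/2}\|PV\|_{\mathrm F}^2.$$

*Proof.* Put $t=1+\beta$. We have $XX^*/n=T_0+(t/n)GG^*$, where $p'=p-k$ and $G$ is an independent $n\times k$ standard Gaussian matrix. Work in the eigenbasis of $T_0$. Let $g_l^*$ be the rows of $G$, and let $G_0$ be $G$ with all rows after the first $2k$ set to zero. Then $\|G_0\|=O(\sqrt k)$.

Let $(\lambda_j,u_j)$, $j\le k$, be the dominant eigenpairs of $XX^*/n$. Put $U=[u_1,\dots,u_k]$ and $y_j=G^*u_j$. Since $\lambda_j\ge\mu_k$, the eigenvalue equation yields

$$y_j=G_0^*u_j+tK(\lambda_j)y_j,\qquad\text{where}\quad K(z)=\frac1n\sum_{l>2k}\frac{g_lg_l^*}{z-\mu_l}.\tag{3.4}$$

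For fixed weights $a_l$, Bernstein's inequality and a net of the unit sphere give

$$\Bigl\|\sum_la_l(g_lg_l^*-I)\Bigr\|=O\bigl(\sqrt k\,\|a\|_2+k\|a\|_\infty\bigr).$$

When $z\ge\mu_k$, (3.2) shows that the weights in $K(z)$ are $O(n^{-1/3}l^{-2/3})$, so this bound is $O(\eta)$. When also $z-\mu_k=O(\eta^2)$, the weights sum to $\kappa+O(\eta)$. Thus $\|K(z)-\kappa I\|=O(\eta)$ for each such $z$ determined by $T_0$.

By (3.1) and (3.3), $t\kappa$ stays bounded below $1$. Since $0\preceq K(\lambda_j)\preceq K(\mu_k)$, equation (3.4) gives $\|y_j\|^2=O(k)$ for all $j$. Hence

$$\lambda_j=u_j^*T_0u_j+O(\eta^3)\le\mu_k+O(\eta^2).\tag{3.5}$$

By monotonicity of $K$, it follows that $\|K(\lambda_j)-\kappa I\|=O(\eta)$ for all $j$ simultaneously. Therefore

$$G^*U=(1-t\kappa)^{-1}G_0^*U+E,\qquad\|E\|_{\mathrm F}=O(\eta k).\tag{3.6}$$

Next, let $R$ project onto the first $k$ coordinates, and put $\rho_l=|(UU^*-R)_{ll}|$. Using $\mu_j\le\lambda_j$ and (3.5),

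$$\sum_l|\mu_l-\mu_k|\,\rho_l=\sum_{j\le k}\mu_j-\operatorname{tr}(U^*T_0U)=O(k\eta^3).$$

By (3.2), $\sum_l\rho_l\le2\varepsilon k+1+O_\varepsilon(k\eta)$ for every $\varepsilon>0$. So $\|UU^*-R\|_{\mathrm F}^2=\sum_l\rho_l=o(k)$, and

$$\|G_0^*U\|_{\mathrm F}=\|G_0^*R\|_{\mathrm F}+o(k)=(1+o(1))k.$$

In an orthonormal basis of the range of $P$, we have $Pv_j=\sqrt{t/(n\lambda_j)}\,y_j$. This proves the first claim. Together with (3.6), it also gives

$$\|PV\|_{\mathrm F}^2=(1+o(1))\frac{tk^2}{n\tau(1-t\kappa)^2}=(F+o(1))\frac{k^2}p$$

and $\|PV\|^2=O((k+\eta^2k^2)/n)$. The last claim follows from (3.1). □

### 3.2 The recovery threshold

**Theorem 3.2 (Support recovery)** *Assume (3.1). Suppose that $P_{ii}=k/s$ on a set $S_\star$ of size $s$ and $P_{ii}=0$ elsewhere, where $k=o(s)$ and $s=o(p)$. Define*

$$\Theta=\frac{(F-1)\,k^{3/2}}{2s\,(\sqrt{\log p}+\sqrt{\log s})}.$$

*The probability that joint thresholding selects exactly $S_\star$ tends to one if $\liminf\Theta>1$, and it tends to zero if $\limsup\Theta<1$.*

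*Proof.* Let $c_1,\dots,c_k$ be the eigenvalues of $V^*PV$. The range of $V$ has an orthonormal basis $\sqrt{c_j}\,a_j+\sqrt{1-c_j}\,b_j$, where $(a_j)$ and $(b_j)$ are orthonormal families in the range and kernel of $P$. The law of $X$ is invariant under orthogonal maps that commute with $P$. We may therefore take the two families to be uniformly distributed, independent of each other and of $(c_j)$. Now

$$r_i^2=\sum_jb_j(i)^2+\sum_jc_ja_j(i)^2-\sum_jc_jb_j(i)^2+2\sum_j\sqrt{c_j(1-c_j)}\,a_j(i)b_j(i).\tag{3.7}$$

Write $\ell_i=P_{ii}$. The vector $(a_j(i))_j$ is uniform on the sphere of radius $\sqrt{\ell_i}$ in $\mathbb R^k$. The vector $(b_j(i))_j$ lists $k$ coordinates of a uniform point on the sphere of radius $\sqrt{1-\ell_i}$ in $\mathbb R^{p-k}$.

Lemma 3.1 gives $\max_jc_j\le p^{-\delta/2}\sum_jc_j$. Bernstein's inequality and a union bound then show that, uniformly in $i$, the second sum in (3.7) is $(F+o(1))\ell_ik/p$ and the third is $O(k^2/p^2)$. Given $(a_j)$ and $(c_j)$, the fourth sum is centered and subgaussian with variance parameter $O(\ell_ik/p^2)$. It is therefore $O(\sqrt{\ell_ik\log p}/p)$.

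For the first sum, realize the span of $(b_j)$ as the range of $(I-P)Z$, where $Z$ is a $p\times k$ standard Gaussian matrix. Let $w$ be a unit vector in $\ker P$. By the Sherman–Morrison formula, its projection onto this span has squared norm

$$\frac{\|Z^*w\|^2}{\|Z^*w\|^2+\chi'},\qquad\text{where }\chi'\sim\chi^2_{p-2k}.$$

Apply this to $w=(I-P)e_i/\sqrt{1-\ell_i}$. Chi-square concentration gives, uniformly in $i$,

$$p\sum_jb_j(i)^2=\|Z^*(I-P)e_i\|^2+O(k^2/p)+o(\sqrt{k\log p}).$$

The variables $\chi_i=\|Z^*e_i\|^2$ are independent with law $\chi^2_k$. Since $Z^*Pe_i$ and $Z^*(I-P)e_i$ are independent,

$$\chi_i=\|Z^*(I-P)e_i\|^2+(1+o(1))k\ell_i+O(\sqrt{\ell_ik\log p}).$$

Combine these estimates, using $\ell_i\le k/s=o(1)$ and $s=o(p)$. Uniformly in $i$,

$$p\,r_i^2=\chi_i+(F-1)\frac{k^2}s\,\mathbf 1\{i\in S_\star\}+o\Bigl(\frac{k^2}s+\sqrt{k\log p}\Bigr).\tag{3.8}$$

Because $\log p=o(k)$, the moderate deviations of the chi-square law give

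$$\max_{i\notin S_\star}\chi_i=k+(2+o(1))\sqrt{k\log p},\qquad\min_{i\in S_\star}\chi_i=k-(2+o(1))\sqrt{k\log s}.$$

Recovery is exact precisely when every score on $S_\star$ exceeds every other score. Both claims now follow from (3.8). □

Each computed singular vector has squared overlap $O(k/p)$ with the true subspace, the same order as a random direction. Nevertheless, on the order of $s^{2/3}(\log p)^{1/3}$ such vectors identify every relevant variable.

**Remark.** Theorem 3.2 describes joint thresholding and does not assert that it is the best method for this model. The support variables have inflated variances, so diagonal thresholding [2] succeeds under the weaker condition $k\sqrt n/s\gg\sqrt{\log p}$.

## 4 Previous theory

Several lines of work bear on these results. To our knowledge, none gives a bound like (1.2) for all covariances and sample sizes.

**1) Deterministic analyses.** Probel and Tropp [1] bound the energy lost by joint thresholding in terms of the observed row norms. Papailiopoulos, Kyrillidis and Boutsidis [6] analyze the same selection rule for column subset selection. Both treat the data matrix as fixed.

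**2) Perturbation bounds.** Koltchinskii and Lounici [7] and Jirak and Wahl [8] compare sample spectral projectors with population projectors. Their bounds are informative when an eigenvalue gap dominates the sampling noise, which is the regime where PCA is consistent.

**3) Random matrix theory.** The principle that a function of the sample covariance acts on average like another function of $\Sigma$ appears in Ledoit and Péché [9] and, in free probability, in Biane [10]. These limit theorems concern a fixed fraction of the spectrum. The anisotropic local laws of Knowles and Yin [11] reach much smaller scales, under boundedness and regularity assumptions on the spectrum. For a bounded number of subcritical spikes, Bloemendal, Knowles, Yau and Yin [12] found that sample eigenvectors are biased toward the spikes. The gain $F$ is the factor from their work, and Lemma 3.1 establishes it for polynomially many spikes.

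**4) Ridge filters.** When $k=n$, the matrix $\Pi(X)$ projects onto the whole row space, and our filter takes the form $t/(t+c)$. Ridge approximations for this projector, and for regularized inverses, appear in [13, 14]. Those problems do not require a cut inside the nonzero spectrum, which is the difficulty that Lemma 2.2 addresses.

**5) Many jointly sparse factors.** Lesieur, Krzakala and Zdeborová [15] use state evolution to study jointly sparse PCA in a Wigner model, letting the rank grow after the dimension. Theorem 3.2 concerns a rank that grows as a power of the dimension.

Two ingredients of our argument are borrowed. The eigenvector formula (2.1) is classical [16]. Artificial noise variables have been used to calibrate variable selection [17], and exchanging a variable with an artificial copy is the basis of the knockoff method [18].

**Summary.** For Gaussian data and $k\gg\log^2p$, the row norms used by joint thresholding track a nondecreasing function of the population covariance, even when the singular vectors themselves are unreliable. The filter depends on the data, and we have not proved that it concentrates around a deterministic function for every $\Sigma$. We also leave open whether the logarithms in (1.2) can be removed, and which non-Gaussian distributions satisfy a similar bound.
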